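# The Rate of Observational Social Learning in Large Networks: Exact Asymptotics under Weak Links and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how fast agents learn an unknown state when each averages her own Bayesian posterior with her neighbors' beliefs. Molavi and Jadbabaie bounded this rate by a centrality-weighted sum of Kullback–Leibler divergences. We take signals that are independent across agents and have bounded likelihood ratios, and informed agents whose self-reliances are bounded away from one. We determine the rate up to a factor $1+o(1)$ when the links of informed agents are weak relative to the mixing time and to the logarithms of the inverse centralities and signal strengths. The rate is then a sum of individual contributions. For finitely many agent types satisfying a non-lattice condition, each contribution is a power of centrality with exponent in $(1,2]$, with a logarithmic factor in one critical case. For such types, the same sum is an asymptotic lower bound whenever centralities are small and mixing is fast enough. If the agents are identical, no network whatsoever learns asymptotically more slowly than the complete network.**

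## I. Introduction

People who face a common question rarely share their evidence. They share their opinions, and the speed at which they come to agree on the truth depends on who listens to whom. A formula for this speed would show which agents matter and which networks waste information.

We work in the model of Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi [2], where each agent repeatedly averages her Bayesian posterior with the beliefs of her neighbors. Molavi and Jadbabaie [1] proved that a false state is rejected at a rate of at most $\sum_i\pi_ia_{ii}\mathcal I_i$. Here $\pi_i$ is the centrality of agent $i$, $a_{ii}$ is her self-reliance, and $\mathcal I_i$ is the Kullback–Leibler divergence of her signal. They also argued that this bound is tight for weak signals. The bound is valid, but the tightness claim fails (Section V-A). The true rate is a Lyapunov exponent, which has no closed form in general.

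Our contributions are the following. They concern signals that are independent across agents, with bounded likelihood ratios and with the self-reliances of informed agents bounded away from one.

First, we find the rate on networks that mix quickly and whose informed agents have weak links (Proposition 5). It equals $\sum_i\Psi_i(\pi_i)$ up to a relative error that is polynomially small in the link strength. The function $\Psi_i$ depends only on agent $i$'s signal and self-reliance. Under a non-lattice condition, $\Psi_i(x)$ is asymptotic to a constant times $x^{\min(\kappa_i,2)}$, with an extra logarithm if $\kappa_i=2$. The exponent $\kappa_i>1$ is set by Rényi divergences. The result covers complete networks, expanders of sufficiently large polylogarithmic degree, and stars with an uninformed center.

Second, we prove lower bounds that need no weak links. One holds on every network (Proposition 3). For finitely many types satisfying the non-lattice condition, $\sum_i\Psi_i(\pi_i)$ is itself an asymptotic lower bound when centralities are small and mixing is fast enough. For $n$ identical agents of such a type, the smallest rate over all networks is $(1+o(1))\,n\Psi(1/n)$, and the complete network attains it (Proposition 4).

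We also record the best upper bound that depends only on the network and the numbers $\mathcal I_i$ (Proposition 2).

The closest work is [1], together with [3], [4], and the paper of Kayaalp, İnan, Telatar, and Sayed [5]. For a closely related rule, [5] identifies the rate with a Lyapunov exponent, bounds it, and evaluates it for rank-one weight matrices. Under geometric averaging the rate is linear in the centralities [6], [7]. Similar matrix products describe populations in random environments, where squared centralities appear in small-noise and fast-dispersal expansions [8], [9]. Power laws in mean-field growth are studied in [10], [11], and polymers on the complete graph in [12]. The power law for $\Psi_i$ is an instance of the phenomenon found by Derrida and Hilhorst [13] for $2\times2$ matrices; see also [14], [15]. We prove the version we need and claim no novelty for that phenomenon. Our contribution is the passage from one agent to a network.

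## II. Model

### A. Environment

There are $n\ge2$ agents and a finite set $\Theta$ of states. In period $t\ge1$, agent $i$ sees a signal $\omega_{i,t}$ from a finite set. Given the state $\theta$, signal profiles are i.i.d. over time, and $\omega_{i,t}$ has the strictly positive law $\ell_i(\cdot|\theta)$. The network is a row-stochastic matrix $A=(a_{ij})$.

### B. Belief Update

The belief $\mu_{i,t}$ of agent $i$ evolves according to

$$\mu_{i,t+1}(\theta)=a_{ii}\frac{\ell_i(\omega_{i,t+1}|\theta)\mu_{i,t}(\theta)}{\sum_{\tilde\theta}\ell_i(\omega_{i,t+1}|\tilde\theta)\mu_{i,t}(\tilde\theta)}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta).\tag{1}$$

### C. Information

Fix the realized state $\theta$ and a false state $\theta'$. All expectations are taken under $\theta$. Let

$$L_{i,t}=\frac{\ell_i(\omega_{i,t}|\theta')}{\ell_i(\omega_{i,t}|\theta)},\qquad\mathcal I_i=-\mathbb E\log L_{i,t}.$$

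Agent $i$ is *informed* if $\mathcal I_i>0$, and $\mathcal J$ denotes the set of informed agents. Put $a_i=a_{ii}$ for $i\in\mathcal J$ and $a_i=0$ otherwise, and let $\zeta_{i,t}=a_iL_{i,t}$. The *type* of an informed agent is the law of $\zeta_{i,t}$. Define

$$v_i=\operatorname{Var}\zeta_{i,t},\qquad\kappa_i=\sup\{s\ge1:\mathbb E\zeta_{i,t}^s\le1\}\in(1,\infty],\qquad s_i=\min(\kappa_i,2).$$

A finite $\kappa_i$ solves $(\kappa-1)D_\kappa(\ell_i(\cdot|\theta')\|\ell_i(\cdot|\theta))=\kappa\log(1/a_i)$, where $D_\kappa$ is the Rényi divergence. A type is *regular* if $\kappa_i>2$, or if $\log\zeta_{i,t}$ is not supported on any lattice $d\mathbb Z$.

## III. Assumptions

*Assumption 1:* The network is strongly connected and all $a_{ii}$ are positive. Every state has positive prior probability for some agent, and every two states are distinguished by some agent's signal.

These are the hypotheses of [1]. They give a unique positive probability vector $\pi$ with $\pi A=\pi$, whose entries are the centralities. The *mixing time* $\tau$ is the least $t\geq1$ such that $|(A^t)_{ij}/\pi_j-1|\le1/2$ for all $i,j$.

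*Assumption 2:* Given the state, different agents' signals are independent.

This restriction is not needed for Propositions 1 and 2. It is in force from Section V-B onward.

*Assumption 3:* A number $b\ge2$ is fixed such that $1/b\le L_{i,t}\le b$ and $a_i\le1-1/b$ for all $i$.

Any single society satisfies this for some $b$. The assumption only fixes what stays bounded as the society varies. It does not require signals to be weak.

## IV. Learning

Let

$$B=A-\operatorname{diag}(a_i),\qquad D_t=\operatorname{diag}(\zeta_{i,t}),\qquad M_t=B+D_t.$$

Then $\mathbb EM_t=A$ and $A/b\le M_t\le bA$ entrywise. We write $\|\cdot\|$ for the $\ell^1$ norm. By the Furstenberg–Kesten theorem [16], the limit

$$\rho=-\lim_{t\to\infty}t^{-1}\log\|M_t\cdots M_1\|$$

exists almost surely and in mean, and it is constant. The next statement is essentially known [3], [5].

*Proposition 1:* Under Assumption 1, $-t^{-1}\log\mu_{i,t}(\theta')\to\rho$ almost surely for every $i$.

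*Proof:* By [2], $\mu_{i,t}(\theta)\to1$ almost surely. The column vector $\mu_t=(\mu_{i,t}(\theta'))_i$ is positive for $t\ge n$. By (1), for every $\epsilon>0$ it eventually satisfies $e^{-\epsilon}M_{t+1}\mu_t\le\mu_{t+1}\le e^\epsilon M_{t+1}\mu_t$. Any product of $n$ of the matrices has entries in a fixed compact subinterval of $(0,\infty)$. So all entries of a longer product are comparable to its norm, and the claim follows. ■

The rate of learning in [1] is the minimum of $\rho$ over $\theta'\neq\theta$. It therefore suffices to study $\rho$.

Consider the Markov chain of probability row vectors

$$p_t=p_{t-1}M_t/R_t,\qquad R_t=p_{t-1}M_t\mathbf 1=1+\sum_ip_{i,t-1}(\zeta_{i,t}-a_i).$$

Its transition is continuous on a compact simplex, so it has a stationary law. We draw $p_0$ from such a law, independently of the signals. Let $g(y)=y-\log(1+y)\ge0$. Since $R_1\cdots R_t=p_0M_1\cdots M_t\mathbf 1$ and $\mathbb ER_1=1$,

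$$\rho=-\mathbb E\log R_1=\mathbb Eg(R_1-1).\tag{2}$$

## V. Bounds on the Rate of Learning

### A. What the Divergences Determine

Let $A_{\mathcal I}$ be $A$ with each $a_{ii}$ replaced by $a_{ii}e^{-\mathcal I_i}$, and let $\operatorname{spr}$ denote the spectral radius. The inequalities below use a standard convexity argument [17].

*Proposition 2:* Under Assumption 1,

$$\rho\le-\log\operatorname{spr}(A_{\mathcal I})\le\sum_i\pi_ia_{ii}\mathcal I_i.\tag{3}$$

For every $A$ and $(\mathcal I_i)$, the middle term is the supremum of $\rho$ over all signals with these divergences.

*Proof:* The function $\log(\pi M_1\cdots M_t\mathbf 1)$ is convex in the variables $\log L_{i,u}$, so its mean is at least $\log(\pi A_{\mathcal I}^t\mathbf 1)$. Jensen's inequality over paths of the stationary chain with matrix $A$ bounds the latter below by $-t\sum_i\pi_ia_{ii}\mathcal I_i$. This proves (3).

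For optimality, let $L_{i,t}$ equal $c_i$ with probability $1-\epsilon$ and $(1-(1-\epsilon)c_i)/\epsilon$ otherwise. By continuity, some $c_i\in(0,1]$ gives divergence $\mathcal I_i$, and necessarily $c_i\le e^{-\mathcal I_i}$. Thus $M_t\le A_{\mathcal I}$ with probability at least $1-n\epsilon$, and $M_t\le\epsilon^{-1}e^{\max_i\mathcal I_i}A_{\mathcal I}$ always. Hence

$$\rho\ge-\log\operatorname{spr}(A_{\mathcal I})-n\epsilon\big(\log(1/\epsilon)+\max_i\mathcal I_i\big).$$

Let $\epsilon\to0$. ■

For given signals these bounds need not be tight, even when the signals are weak. Suppose all agents have the same type and $|L_{i,t}-1|\le\epsilon$. Then $\mathbb E(R_1-1)^2\le v$, so (2) gives $\rho\le(1+O(\epsilon))a^2\mathcal I$, whereas [1] predicts $a\mathcal I$. The expansion in the appendix of [1] matches first derivatives at a point where both vanish.

### B. The Contribution of One Agent

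For each agent, define

$$W_i=(1-a_i)\sum_{k\ge0}\zeta_{i,1}\cdots\zeta_{i,k},\qquad V_i(x)=-\mathbb E\log\big(1+x(W_i-1)\big),\quad0\le x\le1.$$

We omit the index when discussing one agent. We have $\mathbb EW=1$ and $W\ge1-a$. If $\zeta$ is independent of $W$, then $\zeta W+1-a$ has the law of $W$. The function $V$ is convex and nondecreasing, with $V(0)=0$ and

$$V'(x)=\mathbb E\frac{x(W-1)^2}{1+x(W-1)}.\tag{4}$$

For an informed agent and $0<x\le1/2$, let $\Psi(x)$ be the value of $\rho$ for the matrices

$$\begin{pmatrix}\zeta_t&1-a\\ \beta&1-\beta\end{pmatrix},\qquad\beta=\frac{(1-a)x}{1-x}.\tag{5}$$

This is the rate when the agent has centrality $x$ and her only partner is uninformed.

The next lemma separates the agents on an arbitrary network. Put

$$y_i=\frac{\zeta_{i,1}p_{i,0}}{R_1},\qquad\rho_i=\mathbb E\big[V_i(p_{i,1})-V_i(y_i)\big],\qquad x_i=\frac{\mathbb E(p_0B)_i}{1-a_i}.$$

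We use Harris's inequality [18]: bounded nondecreasing functions of independent real random variables are nonnegatively correlated.

*Lemma 1:* Under Assumptions 1–3:

(a) $\rho\ge\sum_{i\in\mathcal J}\rho_i$, with equality if $|\mathcal J|=1$;

(b) $\rho_i\ge V_i((1-a_i)x_i)$;

(c) $\sum_i(1-a_i)|x_i-\pi_i|\le8b\tau\rho$.

*Proof:* (a) Take independent copies of the $W_i$, independent of $p_0$ and of the signals. For $z\ge0$ with $\|z\|\le1$, set

$$\mathcal V(z)=-\mathbb E\log\Big(1+\sum_iz_i(W_i-1)\Big).$$

The variables $W_i'=\zeta_{i,1}W_i+1-a_i$ have the same joint law as the $W_i$ and are independent of $p_0$. Moreover,

$$1+\sum_ip_{i,0}(W_i'-1)=R_1\Big(1+\sum_iy_i(W_i-1)\Big).$$

Taking logarithms and using (2) and stationarity gives $\rho=\mathbb E[\mathcal V(p_1)-\mathcal V(y)]$. This settles the case $|\mathcal J|=1$.

In general, let $H=1+\sum_{j\ne i}z_j(W_j-1)$. It has mean one and is independent of $W_i$. Since $\mathbb E[(W_i-1)/H]=0$,

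$$\partial_i\mathcal V(z)=\mathbb E\frac{z_i(W_i-1)^2}{H\,(H+z_i(W_i-1))}\ge V_i'(z_i).$$

The inequality is Jensen's, as the integrand is convex in $H$. Now integrate along the segment from $y$ to $p_1\ge y$.

(b) We have $p_{i,1}-y_i=(p_0B)_i/R_1$. Convexity and $V_i(0)=0$ give $\rho_i\ge\mathbb EV_i((p_0B)_i/R_1)$. Apply Jensen's inequality and $\mathbb E[1/R_1\mid p_0]\ge1$.

(c) Harris's inequality gives $\mathbb E[p_1\mid p_0]\le p_0A\;\mathbb E[1/R_1\mid p_0]$. We also have $g(R-1)\ge(R-1)^2/(2\max(R,1))$, so

$$\mathbb E[1/R_1]-1=\mathbb E[(R_1-1)^2/R_1]\le2b\rho.$$

Let $\bar p=\mathbb Ep_0$. The entries of $\bar p-\bar pA$ sum to zero, so $\|\bar p-\bar pA\|\le4b\rho$. Therefore

$$\|\bar p-\pi\|\le\|\bar p-\bar pA^\tau\|+\|(\bar p-\pi)A^\tau\|\le4b\tau\rho+\tfrac12\|\bar p-\pi\|.$$

Finally, $(1-a_i)(x_i-\pi_i)=((\bar p-\pi)B)_i$, and $B$ is substochastic. ■

For an informed type, let

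$$h=\mathbb E\big[(\zeta W+1-a)^s-(\zeta W)^s\big]\in(0,2],$$

with $\zeta$ independent of $W$ and $s=\min(\kappa,2)$. The following lemma is proved in Appendix A.

*Lemma 2:* (a) Under Assumption 3, $\Psi(x)\ge c\,v\,x^s$, where $c>0$ depends only on $b$.

(b) For a fixed regular type, as $x\to0$, we have $\Psi(x)\sim hV(x)$ and

$$\Psi(x)\sim\begin{cases}\dfrac{(1-a^2)\,v}{2(1-a^2-v)}\,x^2&\text{if }\kappa>2,\\[3mm]\dfrac{(1-a^2)^2}{2\,\mathbb E[\zeta^2\log\zeta]}\,x^2\log(1/x)&\text{if }\kappa=2,\\[3mm]\dfrac{h^2\,\Gamma(2-\kappa)\Gamma(\kappa-1)}{\kappa\,\mathbb E[\zeta^\kappa\log\zeta]}\,x^\kappa&\text{if }\kappa<2.\end{cases}\tag{6}$$

In particular, $V(ux)/V(x)\to u^s$ uniformly for $u\geq 0$ in bounded intervals. Convexity also gives $xV'(x)\le V(2x)=O(\Psi(x))$.

### C. Lower Bounds

*Proposition 3:* Under Assumptions 1–3, every network satisfies

$$\rho\ge\frac{\sum_{i\in\mathcal J}V_i((1-a_i)\pi_i)}{1+8b\tau\max_{i\in\mathcal J}V_i'(\pi_i)}.$$

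*Proof:* By convexity,

$$V_i((1-a_i)x_i)\ge V_i((1-a_i)\pi_i)-V_i'(\pi_i)(1-a_i)|x_i-\pi_i|.$$

Sum over $i\in\mathcal J$ and apply the three parts of Lemma 1. ■

Lemma 1(b) loses a constant factor. The next lemma, proved in Appendix B, recovers it with no condition on the topology.

*Lemma 3:* Consider a sequence of societies that satisfy Assumptions 1–3 with the same $b$, each containing an agent $i$ of one fixed regular type. If $\rho\to0$, then $x_i\to0$ and $\liminf\rho_i/V(x_i)\ge h$.

*Proposition 4:* Consider a sequence of societies that satisfy Assumptions 1 and 2, in which the types of informed agents belong to a fixed finite set of regular types.

(a) If $\max_{i\in\mathcal J}\pi_i\to0$ and $\tau\max_{i\in\mathcal J}\Psi_i(\pi_i)/\pi_i\to0$, then

$$\rho\ge(1-o(1))\sum_{i\in\mathcal J}\Psi_i(\pi_i).$$

(b) If all agents are informed and have the same type, and $n\to\infty$, then for arbitrary networks

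$$\rho\ge(1-o(1))\,n\Psi(1/n).$$

The complete network with equal weights on its links attains this bound asymptotically.

*Proof:* Assumption 3 holds with a common $b$. Both right-hand sides tend to zero, so by passing to subsequences we may assume $\rho\to0$. There are finitely many types, so Lemma 3 applies to the agent in each society who minimizes $\rho_i/(h_iV_i(x_i))$. Lemma 1(a) then gives

$$\rho\ge(1-o(1))\sum_{i\in\mathcal J}h_iV_i(x_i).$$

For (a), use $V_i(x_i)\ge V_i(\pi_i)-V_i'(\pi_i)|x_i-\pi_i|$. By Lemma 1(c) and Lemma 2, the subtracted terms total $O(\rho\,\tau\max_i\Psi_i(\pi_i)/\pi_i)=o(\rho)$. Also $h_iV_i(\pi_i)\sim\Psi_i(\pi_i)$.

For (b), $B\mathbf 1=(1-a)\mathbf 1$ gives $\sum_ix_i=1$. Convexity yields $\sum_iV(x_i)\ge nV(1/n)$. Attainment is shown in Example 1, using Proposition 5 below. ■

Part (a) applies, for example, to regular expanders of bounded degree with a common self-reliance. Part (b) involves neither mixing times nor centralities.

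### D. The Exact Rate

Define the *link strength* $\delta$ and the time scale $\Lambda$ by

$$\delta=\max_{i\in\mathcal J,\ j\ne i}\max\Big\{a_{ji},\frac{\pi_ia_{ij}}{\pi_j}\Big\},\qquad\Lambda=\tau+\max_{i\in\mathcal J}\log\frac1{v_i\pi_i}.$$

On a reversible network, $\delta$ is the largest weight that anyone places on an informed agent other than herself. Links between uninformed agents do not enter $\delta$.

*Proposition 5:* For each $b\ge2$ there is $c_b>0$ with the following property. If Assumptions 1–3 hold, $\delta\le c_b$, and $\Lambda\le\delta^{-c_b}$, then $\pi_i\le1/2$ for all $i\in\mathcal J$, and

$$\left|\frac{\rho}{\sum_{i\in\mathcal J}\Psi_i(\pi_i)}-1\right|\le\delta^{c_b}.\tag{7}$$

The proof is in Appendix C. The estimate is uniform in the number of agents, their centralities, and their types. The types need not be regular or finite in number, and the network may be directed.

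## VI. Network Topology and Rate of Learning

### A. Examples

In these examples the types are fixed and regular, and $n\to\infty$.

*Example 1 (regular networks):* Let identical agents divide the weight $1-a$ equally among their $k$ neighbors in an undirected $k$-regular graph. Suppose the spectral gap of the normalized adjacency matrix is bounded below. Then $\pi_i=1/n$, $\delta=(1-a)/k$, and $\Lambda=O(\log n)$. Proposition 5 applies once $k\ge(\log n)^C$, with $C$ depending on the type. In particular it applies to the complete network, and it gives

$$\rho\sim n\Psi(1/n).$$

The rate has order $1/n$, $(\log n)/n$, or $n^{1-\kappa}$ in the three cases of (6). The bound of [1] is the constant $a\mathcal I$.

For instance, take $a=1/2$ and a symmetric binary signal of accuracy $q$. Then $\kappa<2$ exactly when $q(1-q)<1/7$. At $q=0.9$ we have $\kappa\approx1.52$.

*Example 2 (star network):* Let an uninformed center have a fixed self-reliance $a_0\in(0,1)$ and weight $n-1$ identical leaves equally. Each leaf puts weight $1-a$ on the center. Then $\delta=(1-a_0)/(n-1)$ and $\Lambda=O(\log n)$, so

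$$\rho\sim(n-1)\,\Psi\!\left(\frac{1-a_0}{(n-1)(2-a-a_0)}\right).$$

*Example 3 (a decisive minority):* Take a complete network with equal link weights and a common self-reliance. Let $m$ agents have a type with $\kappa<2$, and let the others have a type with exponent above two. By (6) and (7), the first group accounts for almost all of the rate once $m\gg n^{\kappa-1}$. This holds even if its members have the smaller Kullback–Leibler divergence.

### B. Efficiency

Following [1], measure efficiency by $\rho/\sum_i\mathcal I_i$, the rate relative to that of a central observer. For identical agents of a regular type, Proposition 4(b) shows that the lowest efficiency over all networks is asymptotic to $\Psi(1/n)/\mathcal I$. Its order is $n^{-2}$, $n^{-2}\log n$, or $n^{-\kappa}$.

The networks of Example 1 all have this efficiency. Large, well-connected balanced networks are therefore polynomially less efficient than the estimate $a/n$ of [1] suggests.

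## VII. Conclusion

For independent signals on quickly mixing networks with weak links, the rate of learning is asymptotically additive across agents and depends on the network only through the centralities. For identical agents of a regular type, the complete network is asymptotically the slowest of all networks. We have not found the exact rate on bounded-degree networks with equal weights, or when an informed agent has non-vanishing centrality. In those cases we prove only bounds.

## Appendix

### A. Proof of Lemma 2

Let $q_t$ be the first coordinate of the stationary chain for (5). Then

$$q_1=\frac{\zeta_1q_0+\beta(1-q_0)}{R_1},\qquad1-q_1=\frac{(1-a)q_0+(1-\beta)(1-q_0)}{R_1}.$$

The second identity and $\mathbb E[1/R_1\mid q_0]\ge1$ give $\mathbb Eq_0\le x$. Hence $\beta\,\mathbb E(1-q_0)\ge(1-a)x$, and Lemma 1 yields $\Psi(x)\ge V((1-a)x)$.

(a) It suffices to show $V(x)\ge cvx^s$. Note that $V(x)=\mathbb Eg(x(W-1))$.

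If $\kappa\ge2$, conditioning on $\zeta_1$ gives $V(x)\ge\mathbb Eg(x(\zeta_1-a))\ge vx^2/(2b)$.

If $\kappa<2$, the martingale $(\zeta_1\cdots\zeta_k)^\kappa$ tends to zero and grows by a factor of at most $b^\kappa$ per step. Optional stopping gives

$$\mathbb P\Big(\sup_k\zeta_1\cdots\zeta_k\ge u\Big)\ge(bu)^{-\kappa}\qquad(u>1).$$

For $u=2b/x$, this event forces $x(W-1)\ge1$. So $V(x)\ge g(1)(x/(2b^2))^\kappa$, and we conclude using $v\le b^2$.

(b) If $\kappa>2$, then $\mathbb E\zeta^2<1$ and $\operatorname{Var}W=v/(1-a^2-v)$. Thus $V(x)\sim x^2\operatorname{Var}W/2$.

If $\kappa\le2$, then $\mathbb E\zeta^\kappa=1$, $\zeta$ is bounded, and $\log\zeta$ is non-lattice. Under these conditions the Kesten–Goldie theorem [19], [20, Theorem 4.1] states that

$$u^\kappa\,\mathbb P(W>u)\to C_W:=\frac{h}{\kappa\,\mathbb E[\zeta^\kappa\log\zeta]}\qquad(u\to\infty).$$

Since $W\ge1-a$,

$$V(x)=\int_0^\infty\frac u{1+u}\,\mathbb P(W-1>u/x)\,du+O(x^2).$$

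This gives $V(x)\sim C_W\Gamma(2-\kappa)\Gamma(\kappa-1)x^\kappa$ for $\kappa<2$, and $V(x)\sim C_Wx^2\log(1/x)$ for $\kappa=2$. Since $h=1-a^2$ when $s=2$, it remains to prove $\Psi\sim hV$.

The variables $q_0/x$ have mean at most one, so they are tight as $x\to0$. Any limit law is invariant under $Q\mapsto\zeta Q+1-a$. Iterating this map shows that the limit is the law of $W$. Since $\mathbb EW=1$, the means also converge, so $q_0/x$ is uniformly integrable along any sequence $x\to0$.

By Lemma 1(a),

$$\frac{\Psi(x)}{V(x)}=\mathbb E\,\frac{V(q_1)-V(\zeta_1q_0/R_1)}{V(x)}.$$

The integrand converges in law to $(\zeta W+1-a)^s-(\zeta W)^s$. Since $R_1\ge1-q_0$, it is at most $\beta V'(q_1)/V(x)$. By (4), $V'(u)\le uV'(x)/((1-a)x)$ for $u\ge x$. Also $xV'(x)\le V(2x)=O(V(x))$. The integrand is therefore $O(1+q_1/x)$, which is uniformly integrable. Its mean tends to $h$. ■

### B. Proof of Lemma 3

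Write $x=x_i$. Lemma 1 gives $V((1-a)x)\le\rho$, so $x\to0$. By passing to a subsequence, we may assume $\rho_i\le CV(x)$ for a constant $C$.

Fix $T$. For $t\le T$ define

$$z_t=p_0M_1\cdots M_t,\qquad Z_t=z_t\mathbf 1,\qquad f_t=(z_{t-1}B)_i/x,\qquad\bar f_t=\mathbb E[f_t\mid p_0].$$

Then $b^{-T}\le Z_t\le b^T$ and $b^{-T}\bar f_t\le f_t\le b^T\bar f_t$. Since $\mathbb Eg(Z_t-1)=t\rho\to0$, we have $Z_t\to1$ in probability. Stationarity gives $\mathbb E[f_t/Z_{t-1}]=1-a$ and

$$\rho_i=\mathbb E\left[V\Big(\frac{\zeta_tz_{i,t-1}+xf_t}{Z_t}\Big)-V\Big(\frac{\zeta_tz_{i,t-1}}{Z_t}\Big)\right].\tag{8}$$

*Truncation.* From (8), $\mathbb EV(b^{-2T}x\bar f_t)\le CV(x)$. Since $V(u)/u$ is nondecreasing,

$$\mathbb E[\bar f_t;\ \bar f_t>K]\le\frac{CK\,V(x)}{V(b^{-2T}Kx)}\longrightarrow Cb^{2Ts}K^{1-s}.$$

Given $\epsilon>0$, we can therefore choose $K$ so that the bounded variables $\hat f_t=f_t1\{\bar f_t\le K\}$ satisfy

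$$\liminf\mathbb E\hat f_t\ge(1-\epsilon)(1-a)\qquad(t\le T).$$

Starting from $X_0=U_0=0$, define

$$X_t=\zeta_tX_{t-1}+\hat f_t,\qquad U_t=\zeta_tU_{t-1}+1-a.$$

The $X_t$ are uniformly bounded, and $xX_t\le z_{i,t}$. The increment $V(u+w)-V(u)$ is nondecreasing in both $u$ and $w$. So (8), the convergence $Z_t\to1$, and $V(ux)/V(x)\to u^s$ give

$$\rho_i/V(x)\ge\mathbb EX_t^s-\lambda\,\mathbb EX_{t-1}^s-o(1),\qquad\lambda=\mathbb E\zeta^s\le1.\tag{9}$$

*Comparison with a constant inflow.* Put $P_u=\zeta_{u+1}\cdots\zeta_t$. Then $X_t=\sum_{u=1}^tP_u\hat f_u$ and $U_t=(1-a)\sum_{u=1}^tP_u$. Given $p_0$, both $\hat f_u$ and $U_t^{s-1}P_u$ are nondecreasing in all the likelihood ratios, and the second does not depend on $p_0$. Harris's inequality gives

$$\mathbb E[U_t^{s-1}X_t]\ge\sum_u\mathbb E[U_t^{s-1}P_u]\,\mathbb E\hat f_u\ge(1-\epsilon-o(1))\,\mathbb EU_t^s.$$

The tangent inequality $X^s\ge U^s+sU^{s-1}(X-U)$ now yields $\liminf\mathbb EX_t^s\ge(1-s\epsilon)\mathbb EU_t^s$.

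Average (9) over $t\le T$. Every $\mathbb EX_t^s$ with $t\geq1$ receives a nonnegative coefficient. Letting $\epsilon\to0$, we obtain

$$\liminf\frac{\rho_i}{V(x)}\ge\frac1T\sum_{t=1}^T\mathbb E\big[(\zeta_tU_{t-1}+1-a)^s-(\zeta_tU_{t-1})^s\big].$$

Each $U_t$ has the law of a partial sum of $W$. By monotone convergence, the right side tends to $h$ as $T\to\infty$. ■

### C. Proof of Proposition 5

We express $\rho$ through a finite horizon, and then expand the finite-horizon quantity agent by agent. Constants $C$ and $c$ depend only on $b$. In Lemmas 4 and 5, $\delta<1$ may be any upper bound on the link strength, and $\tau$ any integer upper bound on the mixing time.

Put $\gamma=1/(b\log b)<1$. Since $\mathbb E\zeta_i^{1+\gamma}\le b^\gamma(1-1/b)\le1$, we have $s_i\ge1+\gamma$.

For a matrix $P$, write $P^*_{ji}=\pi_iP_{ij}/\pi_j$. Both $B$ and $B^*$ are substochastic, and their entries in the columns of informed agents are at most $\delta$. In particular, for $i\in\mathcal J$ we have $(1-a_i)\pi_i=(\pi B)_i\le\delta$, so $\pi_i\le b\delta$. Multiplying powers of $A-\mathbf 1\pi$ gives

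$$|(A^t)_{ij}/\pi_j-1|\le2^{-\lfloor t/\tau\rfloor}\qquad(t\ge\tau).\tag{10}$$

A *stay* of a path $(\xi_0,\dots,\xi_T)$ is a triple $(i,u,u')$ with $i\in\mathcal J$ and $u<u'$, such that $[u,u']$ is a maximal interval on which $\xi=i$. Its length is $u'-u$, and its factor is $\Pi=\prod_{u<t\le u'}L_{i,t}$. The weight of a path in $M_1\cdots M_T$ is its weight in $A^T$ times the factors of its stays.

As in the usual chaos expansion for directed polymers, we write each factor as $1+(\Pi-1)$ and multiply out. The terms of order $m$ are indexed by sets of $m$ stays. There are at most $T^{2m}$ choices for their time intervals. Once the intervals are fixed, the variables $\Pi-1$ belonging to different intervals or different agents are independent and centered.

Let $F_T=-\mathbb E\log(\pi M_1\cdots M_T\mathbf 1)$.

*Lemma 4:* Let $K=\lceil\log(1/\delta)/(8\log b)\rceil$ and $N=4K\tau$. If $N^5\delta^{\gamma/8}\le c$, then for every multiple $T$ of $N$,

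$$|\rho-(F_{T+1}-F_T)|\le2b^2e^{-T/(2N^2)}.$$

*Proof:* Put $\varepsilon=N^2\delta^{\gamma/8}$. Note that $b^{K-1}\le\delta^{-1/8}$ and $2^{-K}\le(1-1/b)^K\le\delta^{\gamma/8}$.

*Step 1.* We show that for $2\tau\le d\le N$ and every $i$,

$$\mathbb E\sum_j\big|\big(B(M_1\cdots M_d-A^d)B\big)_{ij}\big|\le C\varepsilon.\tag{11}$$

Give a path the weight $B_{i\xi_0}a_{\xi_0\xi_1}\cdots a_{\xi_{d-1}\xi_d}B_{\xi_dj}$. Paths with a stay of length at least $K$ have total weight at most $d(1-1/b)^K\le\varepsilon$, summed over $j$. They contribute at most $2\varepsilon$ to (11).

Expand the contribution of the other paths, for which $|\Pi-1|\le\delta^{-1/8}$. Fix $j$ and $m$ time intervals. The coefficients of the different agent tuples sum to at most $(BA^dB)_{ij}\le2\pi_j$. We claim that each is at most $2\pi_j\delta^{m/2}$.

- Suppose at least $m/2$ of the stays begin by time $\lfloor d/2\rfloor$. Each of them requires a step of $B$ into a prescribed informed agent, which costs a factor $\delta$. The part of the path after time $\lfloor d/2\rfloor$ has weight at most $2\pi_j$ by (10).
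- Otherwise at least $m/2$ of the stays end after that time. Reverse the path and apply the same argument to $A^*$ and $B^*$. The bound is $(\pi_j/\pi_i)\,2\pi_i\delta^{m/2}$.

Terms with different agent tuples are orthogonal, so their sum has $L^2$ norm at most $2\pi_j\delta^{m/4}\delta^{-m/8}$. Summing over the intervals, over $m\ge1$, and over $j$ gives (11).

*Step 2.* We show that $G=M_1\cdots M_N$ is nearly of rank one. Expand $G=\prod_t(B+D_t)$. Group the words by the number $u$ of initial $D$ factors and the number $w$ of final ones. Words with $u\ge K$ or $w\ge K$ have expected row sums at most $2(1-1/b)^K$ in total. The others add up to

$$\sum_{0\le u,w<K}D_1\cdots D_u\,\big(BM_{u+2}\cdots M_{N-w-1}B\big)\,D_{N-w+1}\cdots D_N.$$

The middle product has at least $2K\tau$ factors $M_t$. By (10), (11), and independence, replacing the bracket by $B\mathbf 1\pi B$ changes each row by at most $C\varepsilon(1-1/b)^{u+w}$ in expected norm. Hence $G=\mathbf c\,\mathbf r+\mathcal E$, where

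$$\mathbf c=\sum_{u<K}D_1\cdots D_uB\mathbf 1,\qquad\mathbf r=\sum_{w<K}\pi BD_{N-w+1}\cdots D_N.$$

Each row of $\mathcal E$ has expected norm at most $C\varepsilon$. The terms $u=0$ and $w=0$ show that $\mathbf c\ge\mathbf 1/b$ and $\mathbf r\mathbf 1\ge1/b$.

*Step 3.* We deduce a contraction. Let $p,q$ be probability vectors, and put $p'=pG/(pG\mathbf 1)$ and $q'=qG/(qG\mathbf 1)$. Let $J=I-\mathbf 1\mathbf r/(\mathbf r\mathbf 1)$. Then $\|zJ\|\le2\|z\|$ for every row vector $z$, and $GJ=\mathcal EJ$. Therefore

$$p'-q'=(p'-q')J=\frac{(p-q)\mathcal EJ}{pG\mathbf 1}-\frac{\big((p-q)G\mathbf 1\big)\,q\mathcal EJ}{(pG\mathbf 1)(qG\mathbf 1)}.$$

By Markov's inequality, outside an event of probability $C\varepsilon^{1/3}$ we have

$$\|p\mathcal E\|,\|q\mathcal E\|\le\varepsilon^{2/3},\quad\|(p-q)\mathcal E\|\le\varepsilon^{2/3}\|p-q\|,\quad|(p-q)G\mathbf 1|\le\varepsilon^{-1/3}\|p-q\|.$$

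In that case $pG\mathbf 1$ and $qG\mathbf 1$ are at least $1/(2b^2)$, so $\|p'-q'\|\le C\varepsilon^{1/3}\|p-q\|\le e^{-1}\|p-q\|$. In every case $\|p'-q'\|\le2b^{2N}\|p-q\|$. Since $N\varepsilon^{1/3}$ is small,

$$\mathbb E\|p'-q'\|^{1/N}\le\big(e^{-1/N}+C\varepsilon^{1/3}\big)\|p-q\|^{1/N}\le e^{-1/(2N)}\|p-q\|^{1/N}.$$

Let $q_t$ be the chain started at $\pi$ and driven by the same signals as $p_t$. Iterating over independent blocks, and using $\|p_T-q_T\|/2\le1$, gives $\mathbb E\|p_T-q_T\|\le2e^{-T/(2N^2)}$. Finally,

$$\rho=-\mathbb E\log(p_TM_{T+1}\mathbf 1),\qquad F_{T+1}-F_T=-\mathbb E\log(q_TM_{T+1}\mathbf 1),$$

and $p\mapsto\log(pM_{T+1}\mathbf 1)$ is $b^2$-Lipschitz on the simplex. ■

For $i\in\mathcal J$, define

$$\eta_i(u,u')=\prod_{u<t\le u'}\zeta_{i,t}-a_i^{u'-u},\qquad Y_{i,T}=\sum_{0\le u<u'\le T}(1-a_i)^{1\{u>0\}+1\{u'<T\}}\,\eta_i(u,u').$$

The law of $Y_{i,T}$ depends only on $T$ and the type of $i$. Put $\rho_*=\sum_{i\in\mathcal J}v_i\pi_i^{s_i}$, and note that $\rho_*\le C\delta^\gamma$.

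*Lemma 5:* If $T^4\delta^\gamma\le c$, then

$$\Big|F_T-\sum_{i\in\mathcal J}\mathbb Eg(\pi_iY_{i,T})\Big|\le CT^{11}\delta^{\gamma/2}\rho_*.$$

*Proof: Step 1: inequalities.* Let $\Phi(y)=y^2$ for $|y|\le1$ and $\Phi(y)=2|y|-1$ otherwise. Then $\Phi(y)\le2|y|^s$ for all $s\in[1,2]$. Since $\sqrt\Phi$ is concave on $[0,\infty)$, the functional $X\mapsto(\mathbb E\Phi(X))^{1/2}$ obeys the triangle inequality.

We also have $\Phi(x+y)\le\Phi(x)+\Phi'(x)y+2\Phi(y)$. So independent centered variables satisfy a bound of von Bahr–Esseen type [21]:

$$\mathbb E\Phi\Big(\sum_kX_k\Big)\le2\sum_k\mathbb E\Phi(X_k).\tag{12}$$

Next, let $\chi(0)=0$, and let $\chi$ have bounded derivatives of orders one to four. For the same variables,

$$\Big|\mathbb E\chi\Big(\sum_kX_k\Big)-\sum_k\mathbb E\chi(X_k)\Big|\le C_\chi\Big(\sum_k\mathbb E\Phi(X_k)\Big)^2.\tag{13}$$

To see this, note that Taylor's formula gives $|\mathbb Ef(y+X)-f(y)|\le2C'\,\mathbb E\Phi(X)$ whenever $X$ is centered and $|f'|,|f''|\le C'$. Apply this to $\chi'$ and $\chi''$ with a centered $X'$. Then apply it to $f(y)=\mathbb E\chi(y+X')-\chi(y)$ with an independent centered $X$. The result is

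$$|\mathbb E[\chi(X+X')-\chi(X)-\chi(X')]|\le C_\chi\,\mathbb E\Phi(X)\,\mathbb E\Phi(X').$$

Telescoping and (12) give (13).

Finally, for every interval in $[0,T]$,

$$\mathbb E|\eta_i|^s\le2\quad(1\le s\le s_i),\qquad\mathbb E|\eta_i|^{s_i}\le2bTv_i.\tag{14}$$

The first bound follows from $\mathbb E\zeta_i^s\le1$. If $s_i=2$ and the interval has length $k$, the second follows from $(a_i^2+v_i)^k-a_i^{2k}\le kv_i$. If $s_i<2$, it follows from the first, because $v_i>1-a_i^2\ge1/b$.

*Step 2: the expansion.* Write

$$Z=\pi M_1\cdots M_T\mathbf 1=1+Y+\Delta,$$

where $Y=\sum_i\pi_iY_{i,T}$ is the term of order one and $\Delta$ collects the orders $m\ge2$. By (12), (14), and the triangle inequality,

$$\mathbb E\Phi(Y)\le2\sum_i\mathbb E\Phi(\pi_iY_{i,T})\le CT^5\rho_*.\tag{15}$$

Fix $m\ge2$ time intervals, listed in increasing order. Their contribution to $\Delta$ is

$$X=\sum_{i_1,\dots,i_m\in\mathcal J}w(i_1,\dots,i_m)\,\eta_{i_1}\cdots\eta_{i_m},\qquad0\le w\le\pi_{i_1}\prod_{l=1}^{m-1}P_l(i_l,i_{l+1}).$$

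Each $P_l$ is $B$ or $BA^dB$ for some $d\ge0$, according to the gap between consecutive intervals. Applying (12) conditionally, one interval at a time, gives

$$\mathbb E\Phi(X)\le2^m\sum_{i_1,\dots,i_m}\mathbb E\Phi(w\,\eta_{i_1}\cdots\eta_{i_m}).$$

For each tuple choose a position $k$ at which $s_{i_k}$ is smallest, and put $s=s_{i_k}$. By (14), the tuple's term in this sum is at most $C^mTv_{i_k}w^s$. Rewrite the bound on $w$ outward from that position:

$$w\le\pi_{i_k}\prod_{l<k}P_l^*(i_{l+1},i_l)\prod_{l\ge k}P_l(i_l,i_{l+1}).$$

Each matrix $P$ appearing here is substochastic, with entries at most $\delta$ in informed columns. Hence $\sum_{j\in\mathcal J}P(i,j)^s\le\delta^{s-1}\le\delta^\gamma$. Sum first over the indices other than $i_k$, and then over $i_k$ and $k$. This gives

$$\mathbb E\Phi(X)\le C^mT\delta^{\gamma(m-1)}\rho_*.$$

The triangle inequality over all intervals and orders now gives

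$$\mathbb E\Phi(\Delta)\le\Big(\sum_{m\ge2}T^{2m}\big(C^mT\delta^{\gamma(m-1)}\rho_*\big)^{1/2}\Big)^2\le CT^9\delta^\gamma\rho_*.\tag{16}$$

*Step 3: the logarithm.* We have $F_T=\mathbb Eg(Z-1)$. Let $\tilde g$ be a smooth function that equals $g$ on $[-1/2,\infty)$ and has bounded derivatives of orders one to four. Since $\pi_iY_{i,T}\ge-b\delta T^2\ge-1/8$, the functions $g$ and $\tilde g$ agree at $\pi_iY_{i,T}$. By (13), (15), and $\rho_*\le C\delta^\gamma$,

$$\Big|\mathbb E\tilde g(Y)-\sum_i\mathbb Eg(\pi_iY_{i,T})\Big|\le CT^{10}\delta^\gamma\rho_*.$$

Next, $|\tilde g(Y+\Delta)-\tilde g(Y)|\le C|\Delta|\min(1,|Y|+|\Delta|)$. Splitting at $|\Delta|=1$ and using Cauchy–Schwarz, we get

$$\mathbb E|\tilde g(Z-1)-\tilde g(Y)|\le C\,\mathbb E\Phi(\Delta)+C\sqrt{\mathbb E\Phi(\Delta)\,\mathbb E\Phi(Y)}\le CT^9\delta^{\gamma/2}\rho_*.$$

Finally, $Z\ge b^{-T}$, so

$$\mathbb E|g(Z-1)-\tilde g(Z-1)|\le CT\big[\mathbb P(|\Delta|>1/4)+\mathbb P(Y<-1/4)\big].$$

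The first probability is at most $CT^9\delta^\gamma\rho_*$ by (16). For the second, apply (13) to a smooth $\chi\ge0$ that equals one on $(-\infty,-1/4]$ and vanishes on $[-1/8,\infty)$. Every $\chi(\pi_iY_{i,T})$ is zero, so $\mathbb P(Y<-1/4)\le CT^{10}\delta^\gamma\rho_*$. Adding the three estimates proves the lemma. ■

*Proof of Proposition 5:* Let $\delta$ be small and $\Lambda\le\delta^{-\gamma/100}$. For $i\in\mathcal J$ we have $\pi_i\le b\delta\le1/2$ and $v_i\pi_i\le1$. In particular $\tau\le\Lambda$.

Consider the two-agent network (5) for agent $i$, with $x=\pi_i$. Its link strength is $\beta\le2\delta$. Its second eigenvalue is $a_i-\beta$, of modulus at most $1-1/b$. Its mixing time is therefore at most $1+b\log(2/\pi_i)\le C\Lambda$.

We can thus use the common bounds $2\delta$ and $\lceil C\Lambda\rceil$ for the original network and for all these two-agent networks. Let $N$ be the resulting block length in Lemma 4, and take

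$$T=N^2\lceil4\Lambda+2\log(1/\delta)\rceil\le C\Lambda^3\log^3(1/\delta).$$

For small $\delta$, the hypothesis of Lemma 4 holds, and so does that of Lemma 5 at horizons $T$ and $T+1$. Moreover, for every $i\in\mathcal J$,

$$e^{-T/(2N^2)}\le\delta e^{-2\Lambda}\le b^2\delta\,v_i\pi_i^{s_i}.$$

Put $\psi_i=\mathbb Eg(\pi_iY_{i,T+1})-\mathbb Eg(\pi_iY_{i,T})$. This number is the same in the original network and in the two-agent network of $i$. Lemmas 4 and 5 give

$$\Big|\rho-\sum_{i\in\mathcal J}\psi_i\Big|\le CT^{11}\delta^{\gamma/2}\rho_*,\qquad|\Psi_i(\pi_i)-\psi_i|\le CT^{11}\delta^{\gamma/2}v_i\pi_i^{s_i}.$$

Lemma 2(a) gives $\sum_i\Psi_i(\pi_i)\ge c\rho_*$. The left side of (7) is therefore at most

$$C\Lambda^{33}\log^{33}(1/\delta)\,\delta^{\gamma/2},$$

which is at most $\delta^{\gamma/10}$ for small $\delta$. Any sufficiently small $c_b\le\gamma/100$ now works. ■
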